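# Global Maximization of the LVQ Margin in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning Vector Quantization (LVQ) is usually explained as a large margin method, but its objective is not convex and its guarantees are local. We show that the margin can be maximized globally, in time polynomial in the sample size, the dimension and $1/\epsilon$, if the learner may use more prototypes and give each one a bias. Suppose that $k$ prototypes attain hypothesis margin $\theta$, and that they and the data lie in a ball of radius $R$. Our variant of LVQ attains margin $\theta-\epsilon$ with $k^{O(R^2/\epsilon^2)}$ prototypes, a number that depends on neither the dimension nor the sample size. On data that cannot be separated, it competes with the global minimum of a hinge loss. The key is that the Gaussian width of the prototype set is a convex substitute for its size. The width also controls generalization, and it is reduced by repelling prototypes from random noise.

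## 1 Introduction

Kohonen's LVQ [1] trains a nearest prototype classifier by attracting and repelling prototypes. Crammer, Gilad-Bachrach, Navot and Tishby [2] explained it through the *hypothesis margin*, the distance that the prototypes can move before a prediction changes. They bounded the generalization error by this margin and the number of prototypes, and derived the LVQ updates as gradient steps on a margin loss. The same margin now serves as a certificate of adversarial robustness [3, 4].

Their analysis leaves a basic question open. If a few prototypes with a large margin exist, can an efficient algorithm find a comparably good set? Gradient descent promises only a local minimum. Convergence analyses of LVQ are local [5] or assume a model of the data [6], and multi-prototype SVMs also stop at local optima [7]. One can keep a net of the sample [8], but in high dimension the net may be the whole sample.

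The closest worst case results concern polyhedra, where one class is a single convex cell. Given $m$ points separated by $k$ halfspaces with margin $\theta$, Gottlieb et al. [9] find $k$ halfspaces with margin $\theta/4$ in time $m^{\tilde O(k/\theta^2)}$, or $O(k\log m)$ such halfspaces in time $m^{\tilde O(1/\theta^2)}$. This is far fewer pieces than we use. Their greedy covering, however, relies on each facet being valid on its own, which fails when every class has several prototypes. Random projections, polynomial approximation and random halfspaces [10, 11, 12, 13] learn the labels of a polyhedron without recovering its margin. To our knowledge, no polynomial time algorithm was known to approach the best $k$-prototype margin with a number of prototypes independent of the dimension and the sample size.

We give such an algorithm, using several known ideas. Assigning a separate piece to each example makes max-affine fitting convex [14, 15], but leaves as many pieces as examples. Biased prototypes define power diagrams [16], whose margins were studied in [17]. The link between Gaussian width and packing is Sudakov's inequality [18]; see [19] for a related sparsification result. What is new is that the hypothesis margin of biased prototypes is exactly a convex constraint, and that a second convex constraint, on the width, forces the pieces into few clusters.

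**Summary of the Results** Section 2 gives the model and Section 3 shows the convexity of the margin. Section 4 introduces the width and bounds generalization in terms of it. Section 5 contains the algorithm and the main result, Theorem 2. It also shows that the algorithm learns from data separated by voting or kernel prototype rules, and that the exponent $1/\epsilon^2$ in Theorem 2 is optimal. The proofs are in the appendices.

## 2 Problem Setting

We are given a sample $S=\{(x_l,y_l)\}_{l=1}^m$, with $x_l\in\mathbb R^n$ and labels in a finite set $\mathcal Y$. We scale the data so that $\|x_l\|\le1$, which measures margins in units of $R$. The letter $C$ denotes absolute constants, and $a_+=\max(a,0)$.

A prototype has a position $\mu_j\in\mathbb R^n$, a bias $b_j\in\mathbb R$ and a label $c_j$. Put $d_j(x)=\|x-\mu_j\|$. A finite set $P$ of prototypes gives $x$ the label of the prototype with the lowest score
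$$s_j(x)=d_j(x)^2+b_j=\|x\|^2-2\langle x,\mu_j\rangle+q_j,\qquad q_j=\|\mu_j\|^2+b_j. \tag{1}$$
We call $P$ *plain* if all its biases are zero. This is the model of [2].

We represent a prototype by the vector $p_j=(\mu_j,q_j)$. The set $P$ is *bounded* if every $p_j$ lies in
$$\Omega=\{\mu:\|\mu\|\le1\}\times[-1,1].$$
A plain set inside the unit ball is bounded. Prototypes outside the ball are covered by Corollary 1.

## 3 Margins

As in [2], we ask how far the positions can move before the label of $x$ changes. The biases stay fixed. If prototype $j$ moves by at most $\theta$, its highest and lowest possible scores at $x$ are
$$U_j^\theta(x)=(d_j(x)+\theta)^2+b_j,\qquad L_j^\theta(x)=(d_j(x)-\theta)_+^2+b_j.$$
The prototypes move independently, so the worst possible gap for an example $(x,y)$ is
$$G_\theta(P;x,y)=\min_{i:\,c_i=y}U_i^\theta(x)-\min_{j:\,c_j\ne y}L_j^\theta(x).$$
The hypothesis margin is therefore
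$$\mathrm{margin}_P(x,y)=\sup\{\theta\ge0: G_\theta(P;x,y)\le0\},$$
where $\min\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The margin on $S$ is the smallest margin of an example.

**Lemma 1** *The hypothesis margin has the following properties.*

1. *For $0\le\eta\le\theta$ we have $G_{\theta-\eta}\le G_\theta-\eta^2$. The margin is at least $\theta$ if and only if $G_\theta\le0$.*
2. *If $P$ is bounded, $\|x\|\le1$ and $\theta\le1$, then $G_\theta\le G_0+9\theta$.*
3. *If $P$ is plain and classifies $x$ correctly, the margin is $(d_--d_+)/2$, where $d_+$ and $d_-$ are the distances to the nearest correct and incorrect prototypes.*
4. *If the margin is at least $\theta$, every point at distance less than $\theta$ from $x$ gets the label $y$.*

Parts 3 and 4 recover the two margin lemmas of [2]. The next lemma is the reason for allowing biases.

**Lemma 2** *As functions of $p_j$, the score $U_j^\theta(x)$ is convex and the score $L_j^\theta(x)$ is concave.*

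Thus, once we say which prototype is responsible for an example, having margin $\theta$ at that example is a convex constraint.

A bias can be traded for one extra coordinate. If $P$ is bounded, the plain prototypes $(\mu_j,\sqrt{b_j+2})\in\mathbb R^{n+1}$ have squared distance $s_j(x)+2$ from $(x,0)$. They define the same classifier on $\mathbb R^n$, so the guarantee in part 4 is unchanged. Their hypothesis margin in $\mathbb R^{n+1}$ may be smaller, since they can also move in the new direction. If $P$ has margin $\theta$, that margin is still at least $\theta^2/12$, because $G_0\le-\theta^2$ and all the distances are below 3.

## 4 Width Based Generalization Bound

The number of prototypes is hard to optimize, so we replace it by the *width*
$$W(P)=\mathbb E\max_j\langle g,\mu_j\rangle,\qquad g\sim N(0,I_n).$$
The width is convex in the positions. It does not change when a prototype is duplicated, and it does not grow when one is deleted. The standard bound on Gaussian maxima gives
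$$W(P)\le\sqrt{2\ln k}\quad\text{for a bounded set with at most $k$ distinct positions.} \tag{2}$$

For a converse, define *merging at radius $\eta$* as follows. Scan the prototypes in order of nondecreasing bias. Keep each one unless a kept prototype of the same label has its position within distance $\eta$.

**Lemma 3** *Let $Q$ be obtained from $P$ by merging at radius $\eta$. Then $Q$ has at most $\exp(C_0W(P)^2/\eta^2)$ prototypes of each label, where $C_0$ is an absolute constant. For every $\theta\ge\eta$ and every $(x,y)$,*
$$G_{\theta-\eta}(Q;x,y)\le G_\theta(P;x,y),\qquad G_{\theta-\eta}(P;x,y)\le G_\theta(Q;x,y).$$

A narrow set therefore behaves like a small one, however many prototypes it has. This gives a generalization bound that controls the margin on new examples, and hence also the error.

**Theorem 1** *Suppose that:*

- *$S$ consists of $m$ independent examples from a distribution $\mathcal D$ whose instances lie in the unit ball.*
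- *$0<\epsilon\le\theta\le1$, $0<\delta<1$, and $N\ge|\mathcal Y|$ is an integer.*
- *$\alpha_S^\theta(P)$ is the fraction of $S$ on which the margin of $P$ is below $\theta$.*

*Then with probability at least $1-\delta$,*
$$\Pr_{\mathcal D}[\mathrm{margin}_P(x,y)<\theta-\epsilon]\le\alpha_S^\theta(P)+\frac{CN}{\epsilon^3\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}} \tag{3}$$
*for every bounded $P$ that has at most $N$ prototypes or satisfies $|\mathcal Y|\exp(9C_0W(P)^2/\epsilon^2)\le N$.*

## 5 Maximizing Hypothesis Margin Through Width

We measure a prototype set by the loss
$$\mathcal L_\theta(P)=\sum_{l=1}^m G_\theta(P;x_l,y_l)_+ .$$
It vanishes exactly when the margin on $S$ is at least $\theta$. For plain prototypes with $d_-\ge\theta$, the $l$th term is $2(d_++d_-)(\theta-\theta_l)_+$, where $\theta_l=(d_--d_+)/2$. This is the hinge loss of [2], weighted by distance.

### 5.1 Minimizing the Loss

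Algorithm 1 attracts a correct prototype and repels an incorrect one, working in the coordinates $(\mu,q)$. It differs from LVQ in three further ways. Each example attracts its own prototype. In every round, the prototype that responds most to a noise vector is pushed away from that vector. At the end, nearby prototypes are merged.

> **Algorithm 1** LVQ with Noise Repulsion.
>
> Given $S,k,\theta,\epsilon$, put $w=\sqrt{2\ln k}$, $A=m+13$, $B=60(n+w^2)$, $T=\lceil2304ABm^2/\epsilon^4\rceil$ and $\gamma=\sqrt{A/(BT)}$.
>
> 1. Give each example $l$ a prototype $p_l=(0,0)$ with label $y_l$. Set $\lambda=0$.
> 2. For $t=1,\dots,T$, let $P_t$ be the current prototypes and do the following.
>
>    (a) Draw $l$ uniformly. Let $j$ minimize $L_j^\theta(x_l)$ subject to $y_j\ne y_l$. In the ball of radius $\theta$ around $x_l$, let $z^+$ be a point farthest from $\mu_l$ and $z^-$ the point nearest to $\mu_j$.
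>
>    (b) Draw $g\sim N(0,I_n)$. Let $r$ maximize $\langle g,\mu_r\rangle$, and let $a$ be the maximum.
>
>    (c) If $U_l^\theta(x_l)>L_j^\theta(x_l)$, set $p_l\leftarrow p_l+\gamma(2z^+,-1)$ and $p_j\leftarrow p_j-\gamma(2z^-,-1)$.
>
>    (d) Set $p_r\leftarrow p_r-\gamma(\lambda g,0)$, and then $\lambda\leftarrow\lambda+\gamma(a-w)$.
>
>    (e) Project every $p_i$ onto $\Omega$, and $\lambda$ onto $[0,5]$.
> 3. Let $\bar P$ be the average of $P_1,\dots,P_T$ in $\Omega^m$. Merge $\bar P$ at radius $\epsilon/2$ and return the result.

**Theorem 2** *Suppose that:*

- *$S$ is any sample in the unit ball with at least two and at most $k$ labels.*
- *$0<\epsilon\le\theta\le1$.*

*Then Algorithm 1 takes $O(m^4n(n+\log k)/\epsilon^4)$ real operations. With probability at least $3/4$, it returns a bounded set $Q$ such that*
$$|Q|\le k^{C/\epsilon^2}\qquad\text{and}\qquad\mathcal L_{\theta-\epsilon}(Q)\le\mathcal L_\theta(P^*) \tag{4}$$
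*for every bounded $P^*$ of width at most $\sqrt{2\ln k}$. In particular, this holds for every bounded $P^*$ with at most $k$ prototypes.*

The theorem assumes no separability, no model of the data and no good starting point. The accuracy $\epsilon$ enters the running time only polynomially. To reduce the failure probability to $\delta$, run the algorithm $O(\log(1/\delta))$ times and keep the output of least loss among those that meet the size bound.

### 5.2 Maximal Margin

**Corollary 1** *Suppose that $k$ prototypes have margin $\theta\le1$ on $S$, and let $0<\epsilon\le\theta$. In randomized time polynomial in $m$, $n$, $\log k$ and $1/\epsilon$, one can find biased prototypes with margin at least $\theta-\epsilon$ on $S$. Their number is at most*

1. *$k^{C/\epsilon^2}$, if the $k$ prototypes form a bounded set;*
2. *$k^{C\theta^2/\epsilon^4}$, if they are plain and lie anywhere in $\mathbb R^n$.*

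In both cases, $k^{O(1/\theta^2)}$ prototypes suffice for $99\%$ of the margin. If $\theta$ is unknown, one tries the multiples of $\epsilon/2$. Combining the first case with Theorem 1 gives a learner whose predictions are certified at almost the full radius.

**Corollary 2** *Suppose that a bounded set of $k\ge 2$ prototypes has margin at least $\theta\le1$ almost surely under $\mathcal D$. Let $0<\epsilon\le\theta$ and $0<\beta,\delta<1$. Given $k^{C/\epsilon^2}\beta^{-2}\ln(2/\delta)$ examples, repeated runs of Algorithm 1 find, with probability $1-\delta$, prototypes whose margin is at least $\theta-\epsilon$ on a $1-\beta$ fraction of $\mathcal D$.*

### 5.3 Other Classification Rules

Crammer et al. [2] report that voting among several prototypes did not beat the nearest prototype rule, and that the gain from kernels could be matched by adding prototypes. Their explanation for kernels approximates a curved boundary by flat pieces, and does not bound the number of pieces. With a margin, the number is polynomial in $k$ and independent of the dimension.

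A *rank rule* with reference points $\nu_1,\dots,\nu_k\in\mathbb R^n$ is any rule that predicts from the ordering of the distances $\|x-\nu_i\|$. Votes among any number of nearest neighbors are examples. The rule has margin $\theta$ on $S$ if it labels $S$ correctly whenever each $\nu_i$ is moved by less than $\theta$.

**Theorem 3** *Let $k\ge2$ and $0<\theta\le1$.*

1. *If a rank rule with $k$ reference points has margin $\theta$ on $S$, then a bounded set of at most $k^{288/\theta^2}$ prototypes has margin $\theta^2/C$ on $S$.*
2. *Let $S$ lie on the unit sphere. Let $\kappa(\langle x,z\rangle)$ be a kernel, where $\kappa(1)=1$ and $\kappa$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. If $k$ plain prototypes in the unit ball of the feature space have margin $\theta$ on $S$, then a bounded set of at most $(k/\theta)^{C\Lambda^2/\theta^8}$ prototypes in $\mathbb R^n$ has margin $\theta^8/(C\Lambda^2)$ on $S$.*

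By Corollary 1 and Theorem 1, Algorithm 1 therefore learns from all such data without knowing the rule. For fixed $\theta$ and $\Lambda$, it needs a number of prototypes and examples polynomial in $k$.

### 5.4 The Number of Prototypes

**Theorem 4** *Let $r\ge64$ be a multiple of 4, let $k\ge r$, and put $\theta=1/(8\sqrt r)$. There is a two-class sample on the unit sphere such that:*

1. *a bounded plain set of width at most $\sqrt{2\ln k}$ has margin $\theta$;*
2. *a rank rule with $kr$ reference points has margin $\theta$;*
3. *every prototype set with positive margin has at least $k^{r/16}=k^{1/(1024\theta^2)}$ prototypes.*

So the exponents in Lemma 3, Theorem 2 and the first part of Theorem 3 are optimal up to constant factors. For Theorem 2 this uses the comparison with all narrow sets. An algorithm that competes only with sets of $k$ prototypes might do better.

Even then, a polynomial time algorithm that always uses $\mathrm{poly}(k,1/\epsilon)$ prototypes is unlikely. Consider an intersection of halfspaces $\langle u_i,x\rangle\le t_i$, with $\|u_i\|=1$ and $|t_i|\le1$, whose hyperplanes are at distance at least $\rho$ from the data. The inner prototype $(0,0)$ and the outer prototypes $(u_i/2,t_i)$ have $G_0\le-\rho$, and hence margin $\rho/9$. By Theorem 1, such an algorithm would learn intersections of polynomial-weight halfspaces on the cube in polynomial time. Klivans and Sherstov [20] showed that this would solve the $\tilde O(n^{1.5})$-unique shortest vector problem in polynomial time.

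## 6 Conclusions and Further Research

The margin objective behind LVQ can be optimized globally, at the price of more prototypes and one bias for each. The width plays the role that the norm plays for support vector machines: it is convex, it controls generalization, and it bounds the size of the final classifier.

Our guarantees are for Algorithm 1 and do not extend to Kohonen's original updates. They are worst case bounds with large constants, and we have not tested the method in practice.

Two questions remain. The first is whether hypothesis margin $\theta-\epsilon$ can be attained efficiently without biases. The construction in Section 3 keeps the classifier and its robustness, but guarantees a plain hypothesis margin only of order $\theta^2$. The second is the smallest exponent possible against sets of $k$ prototypes. By Theorem 4, an improvement must use more about these sets than their width.

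## A Lemmas on Margin and Width

**Proof of Lemma 1:** We have $(d+\theta)^2-(d+\theta-\eta)^2=\eta(2d+2\theta-\eta)\ge\eta^2$, and $L_j^\theta$ is nonincreasing in $\theta$. Together with the continuity of $G_\theta$ in $\theta$, this gives part 1.

In part 2 all distances are at most 2. Hence $U_j^\theta\le s_j+5\theta$ and $L_j^\theta\ge s_j-2d_j\theta\ge s_j-4\theta$.

For a plain set and $\theta>0$, the condition $G_\theta\le0$ reads $d_++\theta\le d_--\theta$, which is part 3.

Moving $x$ by $u$ changes the scores in the same way as moving every position by $-u$. If $\|u\|<\theta$, then $G_{\|u\|}<0$ by part 1, which gives part 4. □

**Proof of Lemma 2:** We have
$$U_j^\theta(x)=\max_{\|z-x\|\le\theta}s_j(z),\qquad L_j^\theta(x)=\min_{\|z-x\|\le\theta}s_j(z).$$
By (1), $s_j(z)$ is affine in $p_j$, with gradient $(-2z,1)$. A maximum of affine functions is convex and a minimum is concave. At an optimal $z$, the vector $(-2z,1)$ is a subgradient of $U_j^\theta$ or a supergradient of $L_j^\theta$, respectively. □

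**Proof of Lemma 3:** Sudakov's inequality [18, Theorem 3.18] states that $N$ points with pairwise distances at least $\eta$ have width at least $c\eta\sqrt{\ln N}$, for an absolute $c>0$. The kept positions of one label are more than $\eta$ apart, and their width is at most $W(P)$. This gives the size bound with $C_0=c^{-2}$.

Every $j\in P$ has a representative $i\in Q$ with the same label, with $\|\mu_i-\mu_j\|\le\eta$ and with $b_i\le b_j$. Therefore
$$U_i^{\theta-\eta}(x)\le U_j^\theta(x),\qquad L_j^{\theta-\eta}(x)\ge L_i^\theta(x).$$
For the first claim, apply the left inequality to the correct prototypes. For the incorrect ones, use $Q\subseteq P$ and $L^{\theta-\eta}\ge L^\theta$. For the second claim, apply the right inequality to the incorrect prototypes. For the correct ones, use $Q\subseteq P$ and $U^{\theta-\eta}\le U^\theta$. □

## B Analysis of Generalization

**Proof of Theorem 1:** First consider sets with at most $N$ prototypes. Duplicate prototypes until there are exactly $N$, and fix their labels.

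Put $\tilde d_j=\max(d_j(x),\epsilon/2)$. This is a $(1/\epsilon)$-Lipschitz function of $d_j(x)^2$. Define
$$\tilde G=\min_{c_i=y}\big[(\tilde d_i+\theta-\epsilon)^2+b_i\big]-\min_{c_j\ne y}\big[(\tilde d_j-\theta+\epsilon/2)_+^2+b_j\big].$$
Since $d_j\le\tilde d_j\le d_j+\epsilon/2$, we have
$$G_{\theta-\epsilon}\le\tilde G\le G_{\theta-\epsilon/2}\le G_\theta-\epsilon^2/4.$$
Let $\psi=\min(1,(1+4\tilde G/\epsilon^2)_+)$. Then $\psi=1$ when the margin is below $\theta-\epsilon$, and $\psi=0$ when it is at least $\theta$. For each $y$, the function $\psi$ is $(C/\epsilon^3)$-Lipschitz in the vector
$$u(P,x)=(d_j(x)^2,b_j)_{j\le N}\in([0,4]\times[-2,1])^N.$$
If one of the two minima is empty, $\psi$ is constant. We extend $\psi$ to $\mathbb R^{2N}$ by projecting onto this box.

Maurer's inequality [21] states that, for functions $\psi_l$ that are $\Lambda$-Lipschitz in the Euclidean norm and independent random signs $\sigma$,
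$$\mathbb E\sup_P\sum_l\sigma_l\psi_l(u(P,x_l))\le\sqrt2\,\Lambda\;\mathbb E\sup_P\sum_{l,i}\sigma_{li}u_i(P,x_l).$$
We bound the expectation on the right one coordinate at a time. A coordinate $\|x_l\|^2-2\langle x_l,\mu_j\rangle+\|\mu_j\|^2$ contributes at most $3\sqrt m$, and a coordinate $b_j$ at most $2\sqrt m$. So the functions $\psi$ have Rademacher complexity $\mathfrak R\le CN/(\epsilon^3\sqrt m)$.

For a class with values in $[0,1]$, with probability $1-\delta'$, every expectation exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\ln(1/\delta')/(2m)}$ [22, Theorem 3.3]. Take $\delta'=\delta|\mathcal Y|^{-N}$ and a union bound over the labels. Since $\sqrt{N\ln|\mathcal Y|}\le N$, this proves (3) for sets with at most $N$ prototypes.

Now let $P$ satisfy the width condition. Merge it at radius $\eta=\epsilon/3$ to get a set $Q$ with at most $N$ prototypes. By Lemma 3,
$$\alpha_S^{\theta-\eta}(Q)\le\alpha_S^\theta(P),\qquad\Pr[\mathrm{margin}_P<\theta-3\eta]\le\Pr[\mathrm{margin}_Q<\theta-2\eta].$$
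Apply the first case to $Q$, with $(\theta-\eta,\eta)$ in place of $(\theta,\epsilon)$. This one application covers both cases, since for a small $P$ we may take $Q=P$. □

## C Analysis of the Algorithm

**Proof of Theorem 2:** Each round takes $O(mn)$ operations and merging takes $O(m^2n)$, which gives the running time. The rest of the proof has three steps.

*A convex problem.* For $P=(p_1,\dots,p_m)\in\Omega^m$, where $p_l$ has label $y_l$, define
$$f_l(P)=\Big(U_l^\theta(x_l)-\min_{j:\,y_j\ne y_l}L_j^\theta(x_l)\Big)_+,\qquad F=\frac1m\sum_lf_l,\qquad H=F+5(W-w)_+.$$
These functions are convex by Lemma 2, and $\mathcal L_\theta(P)\le mF(P)$. Let $P^\circ$ minimize $H$ over $\Omega^m$, with value $H^\circ$. The all-zero point shows that $H^\circ\le4$.

Let $P^*$ be a bounded set with finite loss and width at most $w$. For each $l$, let $p_l$ be a copy of the prototype of $P^*$ that minimizes $U_i^\theta(x_l)$ among those labeled $y_l$. The resulting $P$ consists of copies of members of $P^*$. Hence $W(P)\le w$ and $f_l(P)\le G_\theta(P^*;x_l,y_l)_+$. Therefore
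$$mH^\circ\le\mathcal L_\theta(P^*). \tag{5}$$

*Convergence.* We use the stochastic primal-dual argument of [23]. Suppose that $u_{t+1}$ is the projection of $u_t-\gamma v_t$ onto a closed convex set, where $v_t$ is a subgradient of a convex function $\phi_t$ at $u_t$. For any $u$ in the set, expanding $\|u_{t+1}-u\|^2\le\|u_t-\gamma v_t-u\|^2$ and summing gives
$$\sum_t\big(\phi_t(u_t)-\phi_t(u)\big)\le\frac{\|u_1-u\|^2}{2\gamma}+\frac\gamma2\sum_t\|v_t\|^2. \tag{6}$$

Let $l_t,g_t,a_t$ be the values in round $t$, and let $\lambda_t$ be the value of $\lambda$ at its start. By the proof of Lemma 2, the update of $P_t$ is a projected subgradient step for
$$\phi_t(P)=f_{l_t}(P)+\lambda_t\big(\max_j\langle g_t,\mu_j\rangle-w\big).$$
Since $\|z^\pm\|\le2$, the subgradient satisfies $\mathbb E\|v_t\|^2\le2\cdot34+2\cdot25n\le118n$. Also $\|P_1-P^\circ\|^2\le2m$. The pair $(l_t,g_t)$ is independent of $(P_t,\lambda_t)$, and $0\le\lambda_t\le5$, so $\mathbb E\phi_t(P^\circ)\le H^\circ$. Taking expectations in (6),
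$$\mathbb E\sum_t\big[F(P_t)+\lambda_t(a_t-w)\big]\le TH^\circ+\frac m\gamma+59\gamma Tn. \tag{7}$$

Next apply (6) to the functions $\lambda\mapsto-\lambda(a_t-w)$ on $[0,5]$, with $u=0$ and with $u=5$. Since $|a_t|\le\|g_t\|$, we have $\mathbb E(a_t-w)^2\le2(n+w^2)$. Thus
$$5\,\mathbb E\Big(\sum_t(a_t-w)\Big)_+\le\mathbb E\sum_t\lambda_t(a_t-w)+\frac{13}\gamma+\gamma T(n+w^2). \tag{8}$$

The variables $a_t-W(P_t)$ are martingale differences with variance at most $n$, so $\mathbb E|\sum_t(a_t-W(P_t))|\le\sqrt{Tn}$. By the convexity of $F$ and $W$, and then by (7) and (8),
$$\begin{aligned}T\,\mathbb EH(\bar P)&\le\mathbb E\sum_tF(P_t)+5\,\mathbb E\Big(\sum_t(a_t-w)\Big)_++5\sqrt{Tn}\\&\le TH^\circ+\frac A\gamma+\gamma TB+5\sqrt{Tn}\;\le\;TH^\circ+3\sqrt{ABT}.\end{aligned}$$
By the choice of $T$, the nonnegative variable $H(\bar P)-H^\circ$ has mean at most $\epsilon^2/(16m)$. By Markov's inequality, with probability at least $3/4$,
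$$H(\bar P)\le H^\circ+\frac{\epsilon^2}{4m}. \tag{9}$$

*Merging.* Assume (9). Then $H(\bar P)\le5$, so $W(\bar P)\le w+1\le2w$. Lemma 3 gives
$$|Q|\le k\exp(16C_0w^2/\epsilon^2)=k^{1+32C_0/\epsilon^2}.$$
By (5) and (9), $\mathcal L_\theta(\bar P)\le\mathcal L_\theta(P^*)+\epsilon^2/4$. By Lemmas 3 and 1, at every example,
$$G_{\theta-\epsilon}(Q)\le G_{\theta-\epsilon/2}(\bar P)\le G_\theta(\bar P)-\epsilon^2/4.$$
For nonnegative numbers $e_l$ and $c$ we have $\sum_l(e_l-c)_+\le(\sum_le_l-c)_+$. Hence
$$\mathcal L_{\theta-\epsilon}(Q)\le\big(\mathcal L_\theta(\bar P)-\epsilon^2/4\big)_+\le\mathcal L_\theta(P^*).\qquad\square$$

**Proof of Corollary 1:** A sample with one label needs one prototype. Otherwise, part 1 is Theorem 2 with $\mathcal L_\theta(P^*)=0$.

For part 2, put $\eta=\epsilon/2$ and $D=4\theta/\eta\ge8$. We construct at most $k$ prototypes with $\|\mu\|\le D$, $|q|\le D^2$ and margin $\theta-\eta$.

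Delete the prototypes that are nearest to no example, which does not reduce the margin. Let $\rho$ be the largest remaining norm. If $\rho\le D$, the construction is complete. Otherwise, a prototype of norm $\rho$ is nearest to some example, so all the remaining norms are at least $\rho-2$. Put $\tau=D/\rho<1$ and
$$\mu_j'=\tau\mu_j,\qquad q_j'=\tau(\|\mu_j\|^2-\rho^2).$$
Then $\|\mu_j'\|\le D$ and $|q_j'|\le4D\le D^2$.

Take an example with nearest prototype $i$, and let $j$ be any incorrect prototype. The new scores satisfy
$$s_j'-s_i'=\tau(d_j^2-d_i^2)\ge2\theta\tau(d_i+d_j)\ge4\theta(D-3).$$
The new distances lie in $[D-3,D+1]$, so they exceed $t=\theta-\eta$. For the new prototypes, therefore,
$$U_i^t-L_j^t=s_i'-s_j'+2t(d_i'+d_j')\le-4\theta(D-3)+4t(D+1)=-4\eta<0.$$
This completes the construction. Now shrink the space by the factor $D$ and apply part 1 with accuracy $\eta/D=\epsilon^2/(16\theta)$. □

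**Proof of Corollary 2:** We may assume $|\mathcal Y|\le k$. Corollary 1, with accuracy $\epsilon/2$, gives a bounded set of at most $N=k^{C/\epsilon^2}$ prototypes with $\alpha_S^{\theta-\epsilon/2}=0$. Apply Theorem 1 with parameters $(\theta-\epsilon/2,\epsilon/2)$, allowing failure probability $\delta/2$ in each step. The powers of $1/\epsilon$ are absorbed in $k^{C/\epsilon^2}$. □

## D Analysis of Other Rules

Both parts of Theorem 3 follow from one lemma. The sparse approximations used here are in the style of Frieze and Kannan [24].

**Lemma 4** *Let $u_1,\dots,u_M$ be unit vectors and let $0<\Delta\le1$. Suppose that any two sample points $x,x'$ with different labels satisfy $|\langle u_i,x-x'\rangle|\ge\Delta$ for some $i$. Then a bounded set of at most $(2M+1)^{16/\Delta^2}$ prototypes has margin $\Delta^2/720$ on $S$.*

**Proof:** Put $h=\Delta/4$. A *candidate* is a prototype whose position $v$ is a sum of $r\ge0$ vectors of the form $\pm hu_i$ and whose bias is $rh^2$. Let $s^*(x)$ be the lowest score of a candidate at $x$. The empty sum gives $s^*(x)\le1$. So the minimum is attained, and a best candidate has $r\le h^{-2}$, $\|v\|\le2$ and $0\le q\le5$.

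Say that a candidate *serves* $x$ if its score at $x$ is at most $s^*(x)+h^2$. Adding a term $\pm hu_i$ changes the score by $2h^2\mp2h\langle u_i,x-v\rangle$. For a serving candidate this change is at least $-h^2$, so $|\langle u_i,x-v\rangle|\le3h/2$ for all $i$. Two sample points served by the same candidate therefore differ by at most $3h<\Delta$ along every $u_i$, and have the same label.

Choose a best candidate for each example, give it that example's label, and remove duplicates. There are at most $(2M+1)^{1/h^2}$ of them. No incorrect prototype serves an example, so $G_0\le-h^2$ on $S$. Divide every $p_j$ by 5. The set becomes bounded, and by (1) all score differences are divided by 5. By part 2 of Lemma 1, the margin is at least $h^2/45=\Delta^2/720$. □

**Proof of Theorem 3, part 1:** Use the directions $(\nu_i-\nu_j)/\|\nu_i-\nu_j\|$ for $i<j$ with $\nu_i\ne\nu_j$, so that $2M+1\le k^2$. We verify the condition of Lemma 4 with $\Delta=\theta/3$.

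Suppose that sample points $x,x'$ differ by less than $\theta/3$ along all these directions. Put $a_i=\|x-\nu_i\|$ and $a_i'=\|x'-\nu_i\|$. If $a_i'\le a_j'$, then
$$a_i^2-a_j^2\le2|\langle x-x',\nu_i-\nu_j\rangle|\le\tfrac{2\theta}3\|\nu_i-\nu_j\|\le\tfrac{2\theta}3(a_i+a_j),$$
and so $a_i\le a_j+2\theta/3$. For a small $\tau>0$ define
$$\hat a_j=\max\{a_i:a_i'\le a_j'\}+\tau a_j'.$$
Then $a_j\le\hat a_j<a_j+\theta$, and the $\hat a_j$ are ordered exactly as the $a_j'$, including ties. Move each $\nu_j$ directly away from $x$ to distance $\hat a_j$. The rule now gives $x$ the label of $x'$. Since every move is shorter than $\theta$, the two labels are equal. □

**Proof of Theorem 3, part 2:** Let $\Phi$ be the feature map, so that $\|\Phi(x)\|=1$, and put $h=\theta^2/2$. For each prototype $\mu$, start from $\hat\mu=0$. While some sample point $z$ has $|\langle\mu-\hat\mu,\Phi(z)\rangle|>h$, add $\pm h\Phi(z)$ to $\hat\mu$, with the sign of this inner product. Each step lowers $\|\mu-\hat\mu\|^2$ by more than $h^2$, so there are at most $h^{-2}$ steps. Our directions are the points $z$ that were used. There are at most $4k/\theta^4$ of them.

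Let $x,x'$ have different labels, with nearest prototypes $\mu_i,\mu_j$. At each of the two points, the squared distances to $\mu_i$ and $\mu_j$ differ by at least $4\theta^2$. Adding the two inequalities gives
$$\langle\mu_i-\mu_j,\Phi(x)-\Phi(x')\rangle\ge4\theta^2=8h.$$
So one of the two prototypes has $|\langle\mu,\Phi(x)-\Phi(x')\rangle|\ge4h$, and then $|\langle\hat\mu,\Phi(x)-\Phi(x')\rangle|\ge2h$. Some term $z$ of $\hat\mu$ must satisfy $|\kappa(\langle z,x\rangle)-\kappa(\langle z,x'\rangle)|\ge2h^2$. Lemma 4 now applies with $\Delta=\theta^4/(2\Lambda)$. □

**Proof of Theorem 4:** Choose words in $\{1,\dots,k\}^r$ greedily so that any two agree in at most $r/2$ places. Each choice excludes at most $2^rk^{r/2}$ words. As $k\ge16$, we can choose $M=k^{r/4}$ words. Let $e_{t,i}$ be the standard basis of $\mathbb R^{kr}$, and represent a word $a$ by $x_a=r^{-1/2}\sum_te_{t,a_t}$. We first show that parts 1 and 2 hold for every labeling of these points.

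Put a plain prototype at $x_a/\sqrt r$ with the label of $x_a$. Distinct points have inner product at most $1/2$, so the prototype of $x_a$ beats every other one by at least $1/\sqrt r$ in squared distance. All distances are at most 2, so the margin is at least $1/(8\sqrt r)$. The width is at most $r^{-1}\sum_t\mathbb E\max_ig_{t,i}\le\sqrt{2\ln k}$.

For part 2, take the basis vectors as reference points. The $r$ vectors in the support of $x_a$ are closer than all others by $2/\sqrt r$ in squared distance, and hence by more than $2\theta$ in distance. They remain the nearest after any moves shorter than $\theta$, and they determine $a$ and its label.

Finally, suppose that every labeling has positive margin under some set of $N$ prototypes. The labeling is determined by the labels of the prototypes and by the halfspaces $\{s_i<s_j\}$. By Sauer's lemma, halfspaces in $\mathbb R^{kr}$ cut the sample in at most $(M+1)^{kr+1}$ ways. Hence
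$$2^M\le2^N(M+1)^{(kr+1)N(N-1)}\le(M+1)^{(kr+1)N^2}.$$
Since $\log_2(M+1)\le kr$, this gives $N^2\ge k^{r/4}/(2k^2r^2)$. For $r\ge64$ and $k\ge16$ we have $2r^2\le k^{r/16}$ and $k^2\le k^{r/16}$. Therefore $N\ge k^{r/16}$, so some labeling satisfies part 3. □
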